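\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}

\title{Maximum Principle Based Algorithms without Differentiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Chen, Tai and E train networks of continuous depth by an extended method of successive approximations (E-MSA). For twice differentiable data, they prove that the residual of a weakened maximum principle tends to zero. We assume only that the dynamics and the loss are Lipschitz in the state, and we allow any Borel set of parameters. We give a randomized method which, after $O(\eps^{-3})$ Hamiltonian maximization steps, returns a control satisfying the full nonsmooth maximum principle to accuracy $\eps$, uniformly in time. The bounds do not depend on the dimension. The method replaces the back-propagated co-state by the integrated defect of an auxiliary trajectory. We also show that E-MSA, and every method that uses only local information about the training loss, needs a number of steps exponential in the dimension to reach a fixed accuracy. Our guarantee holds for residual networks of depth at least of order $\eps^{-2}$, and this order is sharp.
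\end{abstract}

\section{Introduction}

A deep residual network is a discretized differential equation, and training it is a problem of optimal control. \citet{LCTE} used this observation to build training algorithms on Pontryagin's maximum principle (PMP). Their E-MSA propagates a state forward and a co-state backward, and then maximizes an augmented Hamiltonian in each layer separately. It takes no derivative in the parameters, so these may be discrete.

Their convergence theorem \citep[Theorem~4]{LCTE} has two main limitations. It concerns an \emph{extended} PMP, which even the worst control may satisfy. It also needs two bounded derivatives in the state, which excludes ReLU activations, max-pooling and the hinge loss. For smooth data, needle variations remove the first limitation. The second is shared by all later analyses of the method that we know of (see Section~\ref{sec:discussion}). Lipschitz problems do have a maximum principle \citep{Clarke76}, so one can ask whether it can be solved at a cost that does not grow with the size of the network.

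We show that it can. Theorem~\ref{thm:main} drops all differentiability assumptions and replaces the extended PMP by the full one. It controls the Hamiltonian at almost every time, and it bounds the number of steps independently of the dimension. The algorithm is a new variant of the method of successive approximations (MSA). A change of algorithm is unavoidable: Theorem~\ref{thm:lower} gives an exponential lower bound for a class of methods that includes E-MSA and gradient descent with back-propagation.

Section~\ref{sec:setting} states the problem and the optimality conditions. Section~\ref{sec:msa} contains the error estimate, the algorithm and the convergence theorem. Section~\ref{sec:discrete} treats networks of finite depth, and Section~\ref{sec:lower} proves the lower bound. Earlier work is discussed in Section~\ref{sec:discussion} and open questions in Section~\ref{sec:conclusion}.

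\section{Function Approximation by Lipschitz Dynamical Systems}
\label{sec:setting}

As in \citet{LCTE}, we concatenate the training inputs into one vector $x\in\R^d$ and minimize
\begin{equation}
J(\theta)=\Phi(X^\theta_T)+\int_0^T L(\theta_t)\,dt,
\qquad \dot X^\theta_t=f(t,X^\theta_t,\theta_t),\quad X^\theta_0=x.
\end{equation}
The parameters range over a Borel subset $\Theta$ of a Euclidean space, and $f$ and $L$ are Borel functions. Our standing assumption is the following.
\begin{enumerate}
\item[(B1)] There is $K\ge1$ such that $\Phi$ and all the maps $f(t,\cdot,\vartheta)$ are $K$-Lipschitz.
\end{enumerate}
Let $\U$ be the set of measurable $\theta:[0,T]\to\Theta$ for which $f(t,x,\theta_t)$ and the positive part of $L(\theta_t)$ are integrable. For these controls $X^\theta$ and $J(\theta)$ are well defined. We assume $\inf_\U J>-\infty$, fix $\theta^0\in\U$, and put
\[
\Delta=J(\theta^0)-\inf_\U J .
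\]
Assumptions (A1)--(A2) of \citet{LCTE} imply (B1). They require in addition that $\Phi$ and $f(t,\cdot,\vartheta)$ be $C^2$ with Lipschitz derivatives. Some of our statements use a second assumption, which the main theorem does not need.
\begin{enumerate}
\item[(B2)] $|f(t,y,\vartheta)-f(t,y,\vartheta')|\le K$ for all $t,y,\vartheta,\vartheta'$.
\end{enumerate}
Throughout, $C$ denotes a positive constant that depends only on $K$ and $T$ and may change from line to line.

\subsection{The Nonsmooth Maximum Principle}

The Hamiltonian is $H(t,y,p,\vartheta)=p\cdot f(t,y,\vartheta)-L(\vartheta)$. For a Lipschitz map $F$ and $r>0$, define as in \citet{Goldstein}
\[
\partial_rF(y)=\overline{\operatorname{conv}}\,\{\nabla F(z): |z-y|\le r,\ F\text{ is differentiable at }z\}.
\]
The intersection of these sets over $r>0$ is Clarke's generalized Jacobian $\partial F(y)$. Note that
\begin{equation}
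\partial_rF(y)\subset\partial_{r+|y-y'|}F(y').
\label{eq:shift}
\end{equation}
To allow unbounded velocities, we use on $\Theta$ the metrics
\[
D_t(y;\vartheta,\vartheta')=\max\{1,\ K^{-1}|f(t,y,\vartheta)-f(t,y,\vartheta')|\}\quad(\vartheta\ne\vartheta'),
\qquad D_t(y;\vartheta,\vartheta)=0.
\]
They are $2$-Lipschitz in $y$, and under (B2) they take only the values $0$ and $1$.

\begin{definition}
A control $\theta\in\U$ is an \emph{$\eps$-extremal} if there are an absolutely continuous co-state $P$ and a measurable matrix function $A$ such that, for almost every $t$,
\begin{gather}
-\dot P_t=A_t^\top P_t,\qquad A_t\in\partial_\eps f(t,\cdot,\theta_t)(X^\theta_t),\qquad -P_T\in\partial_\eps\Phi(X^\theta_T),
\label{eq:adjoint}\\
H(t,X^\theta_t,P_t,\vartheta)\le H(t,X^\theta_t,P_t,\theta_t)+\eps D_t(X^\theta_t;\vartheta,\theta_t)\quad\text{for all }\vartheta\in\Theta.
\label{eq:max}
\end{gather}
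\end{definition}

With $\eps=0$ and $\partial_0=\partial$, these are the conditions of the maximum principle of \citet{Clarke76}. For $C^1$ data they reduce to the classical PMP. Under (B2), condition \eqref{eq:max} says that $\theta_t$ maximizes the Hamiltonian globally up to $\eps$.

The enlargement of the derivatives in \eqref{eq:adjoint} is needed. For $\dot X=\theta\in[-1,1]$, $x=0$, $T=1$, $L=0$ and $\Phi=|\cdot|$, every control with $X_1\neq0$ has classical co-state $\pm1$ and misses the maximum of $H$ by at least $1$ on average, however close it is to optimal. Appendix~\ref{app:limit} shows that, for compact $\Theta$ and continuous data, $\eps$-extremals approach the set of relaxed solutions of the nonsmooth PMP as $\eps\to0$.

\section{Method of Successive Approximations}
\label{sec:msa}

\subsection{Basic and Extended MSA}

For smooth data, let $P^\theta$ solve $-\dot P=\nabla_xH(t,X^\theta,P,\theta)$ with $P_T=-\nabla\Phi(X^\theta_T)$. The basic MSA replaces $\theta_t$ by a maximizer of $H(t,X^\theta_t,P^\theta_t,\cdot)$. E-MSA first subtracts $\rho/2$ times the squared changes in $f$ and in $\nabla_xH$. Let $\mu_k$ be the time integral of the gain in $H$ at step $k$. Theorem~4 of \citet{LCTE} states that, under (A1)--(A2) and for large $\rho$, each step lowers $J$ by at least a fixed multiple of $\mu_k$, so that $\mu_k\to0$.

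Two examples show the limits of this statement. In both, $d=T=1$, $x=0$, $f=\vartheta$ and $L=0$.
\begin{itemize}
\item Let $\Theta=\{-1,1\}$ and $\Phi(y)=y$. Switching from $1$ to $-1$ gains $2$ in $H$ and costs $2\rho$. For $\rho>1$, the worst control $\theta\equiv1$ is therefore a fixed point.
\item Let $\Theta=[-1,1]$, $\Phi(y)=|y|$ and $c=\min\{1,1/(2\rho)\}$. For every $\rho>0$, E-MSA started from $\theta\equiv c$ alternates between the constant controls $\pm c$, and $\mu_k=2c$ for all $k$.
\end{itemize}
In the second example $P^\theta$ jumps under arbitrarily small changes of $\theta$. We next construct a co-state that does not.

\subsection{Error Estimate for the Decoupled Dynamics}

Let $\nu$ be Lebesgue measure on $[0,T)$ plus a unit mass at $T$, and let $S=T+1$ be its total mass. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\nu;\R^d)$. We feed the layers and the loss with an auxiliary trajectory $Y\in L^2(\nu;\R^d)$. For $\rho>0$ and $\theta\in\U$, set
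\begin{equation}
X_t=x+\int_0^tf(s,Y_s,\theta_s)\,ds,\qquad R_t=\rho(Y_t-X_t),\qquad P_t=R_T+\int_t^TR_s\,ds,
\label{eq:XRP}
\end{equation}
and define the decoupled loss
\[
G(Y,\theta)=\Phi(Y_T)+\int_0^TL(\theta_t)\,dt+\frac\rho2\|Y-X\|^2 .
\]
No derivative of the data occurs in these formulas. Put
\[
\kappa=K^2e^{KT}\sqrt S,\qquad \Lambda=2K\kappa\sqrt S .
\]
The next lemma takes the place of the error estimate of \citet[Lemma~2]{LCTE}.

\begin{lemma}\label{lem:error}
Assume (B1).
\begin{enumerate}
\item[(i)] $G(X^\theta,\theta)=J(\theta)$, and $G(Y,\theta)\ge J(\theta)-\kappa^2/(2\rho)$ for all $Y$. If $G(Y,\theta)\le J(\theta)$, then $\|R\|\le2\kappa$ and $K|P_t|\le\Lambda$ for all $t$.
\item[(ii)] Let $X,P$ correspond to $(Y,\theta)$ and $X'$ to $(Y',\theta')$. Then
\begin{align*}
G(Y',\theta')-G(Y,\theta)={}&\Phi(Y'_T)-\Phi(Y_T)-\int_0^T\big[H(t,Y'_t,P_t,\theta'_t)-H(t,Y_t,P_t,\theta_t)\big]dt\\
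&+\frac\rho2\big(\|Y'-X\|^2-\|Y-X\|^2\big)+\mathcal E,
\end{align*}
where $\mathcal E=\frac\rho2\|X'-X\|^2-\rho\langle Y'-Y,X'-X\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $Y=X^\theta$ then $X=X^\theta$, which gives the first claim. In general, Gronwall's inequality gives $|X_t-X^\theta_t|\le Ke^{KT}\int_0^T|Y_s-X_s|\,ds$. Hence $|\Phi(Y_T)-\Phi(X^\theta_T)|\le\kappa\|Y-X\|$ and
\[
G(Y,\theta)-J(\theta)\ge\frac\rho2\|Y-X\|^2-\kappa\|Y-X\| .
\]
The right side is at least $-\kappa^2/(2\rho)$, and it is positive if $\|R\|>2\kappa$. Finally, $|P_t|\le\sqrt S\,\|R\|$.

(ii) Expanding the square,
\[
\frac\rho2\|Y'-X'\|^2=\frac\rho2\|Y'-X\|^2-\langle R,X'-X\rangle+\mathcal E .
\]
By Fubini's theorem,
\begin{equation}
\langle R,X'-X\rangle=\int_0^TP_t\cdot\big[f(t,Y'_t,\theta'_t)-f(t,Y_t,\theta_t)\big]dt .
\label{eq:parts}
\end{equation}
Adding the terms in $\Phi$ and $L$ gives the identity.
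\end{proof}

Define $h_t(y)=P_t\cdot f(t,y,\theta_t)$ for $t<T$, and $h_T=-\Phi$. Part (ii) suggests moving each $Y_t$ so as to increase $h_t(y)-\frac\rho2|y-X_t|^2$. At a stationary point of this function, $R_t$ is a generalized gradient of $h_t$. Since $-\dot P=R$ and $P_T=R_T$, this is the co-state equation. Solving that equation is thus reduced to separate problems, one for each layer. On each of them we can either make progress or certify approximate stationarity.

\begin{lemma}[Local search]\label{lem:local}
Let $F$ be a Lipschitz map on $\R^d$, and suppose that $h=p\cdot F$ is $\Lambda$-Lipschitz. Let $z,y\in\R^d$ and $m\ge2$. There is a randomized procedure, using at most $m$ gradients and $m+1$ values of $h$, that almost surely produces a point $y'$ with $|y'-z|\le\Lambda/\rho$ and a vector $q=A^\top p$ with $A\in\partial_{2\Lambda/\rho}F(z)$ and $|q|\le\Lambda$. The gain
\[
g=h(y')-h(y)-\frac\rho2\big(|y'-z|^2-|y-z|^2\big)
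\]
satisfies
\begin{equation}
g\ge\frac\rho4|y'-y|^2,\qquad |q-\rho(y-z)|^2\le10\rho g+Z,
\label{eq:local}
\end{equation}
where $Z\ge0$ and $\E Z\le64\Lambda^2/m$.
\end{lemma}

\begin{proof}
The procedure and its analysis are in Appendix~\ref{app:local}.
\end{proof}

\subsection{Decoupled MSA}

Given $\eta\in(0,1]$, set
\begin{equation}
\rho=\frac{32\Lambda^2}{\eta},\qquad a=\frac{\eta}{16\rho SK^2},\qquad m=\Big\lceil\frac{256\Lambda^2S}{a}\Big\rceil,\qquad \ell=\frac1{12SK^2}.
\label{eq:parameters}
\end{equation}
Thus $a$ has order $\eta^2$ and $m$ has order $\eta^{-2}$. Split $[0,T)$ into at most $2T/\ell+1$ intervals of length at most $\ell$. We call these intervals and the set $\{T\}$ \emph{blocks}. Their number $n_0$ is at most $C$.

\medskip
\noindent\textbf{Algorithm 1 (Decoupled MSA).} Start from $\theta=\theta^0$ and $Y=X^{\theta^0}$, and repeat the following \emph{sweep}.
\begin{enumerate}
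\item If $G(Y,\theta)>J(\theta)$, reset $Y$ to $X^\theta$. Compute $X,R,P$ from \eqref{eq:XRP}.
\item For each $t$, apply Lemma~\ref{lem:local} to $h_t$ with $z=X_t$ and $y=Y_t$. Here $(F,p)=(f(t,\cdot,\theta_t),P_t)$ for $t<T$, and $(F,p)=(\Phi,-1)$ for $t=T$. Call the results $Y'_t,q_t,A_t,g_t$.
\item If $\|q-R\|^2>a$, replace $Y$ by $Y'$ on a block $E$ with the largest $\int_Eg\,d\nu$, and end the sweep.
\item For each $t<T$, let $\phi_t$ maximize $\tilde H_t(\vartheta)=H(t,X_t,P_t,\vartheta)-\eta D_t(X_t;\vartheta,\theta_t)$. Put $w_t=D_t(X_t;\phi_t,\theta_t)$.
\item If $\int_0^Tw\,dt\le a$, return $\phi$. Otherwise choose $E\subset\{w>0\}$ with $a/2\le\int_Ew\,dt\le a$, and replace $\theta$ by $\phi$ on $E$.
\end{enumerate}

After step 1, Lemma~\ref{lem:error}(i) shows that $h_t$ and $H(t,\cdot,P_t,\vartheta)$ are $\Lambda$-Lipschitz. Step 2 draws fresh random numbers in each sweep and uses the same ones for all $t$. Its results are then jointly measurable, and by Fubini's theorem \eqref{eq:local} almost surely holds for $\nu$-almost every $t$. In step 5 one can take $E=\{t\le s:0<w_t\le n\}$ for suitable $s$ and $n$.

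The maximization in step 4 need not be exact. We require only that $\phi$ be measurable and that, for almost every $t$,
\begin{equation}
\tilde H_t(\phi_t)\ge\tilde H_t(\theta_t),\qquad\text{and}\qquad
\tilde H_t(\phi_t)\ge\sup_\Theta\tilde H_t-\eta\quad\text{if }\int_0^Tw\,dt\le a.
\label{eq:inexact}
\end{equation}
Under (B2), it is enough to maximize the ordinary Hamiltonian up to $\eta$ and to keep $\theta_t$ wherever the gain is below $\eta$.

A function $\phi$ satisfying \eqref{eq:inexact} always exists. If the supremum is finite almost everywhere, this follows from the measurable selection theorem \citep[Chapter~III]{CV}. If it is infinite on a set of positive measure, select $\phi$ with $\tilde H_t(\phi_t)\ge\tilde H_t(\theta_t)+n$ on that set and $\phi=\theta$ elsewhere. Were $\int w\le a$ for all $n$, then $X^\phi$ would stay bounded while $\int L(\phi_t)\,dt\to-\infty$, contradicting $\inf J>-\infty$. So some $n$ gives $\int w>a$.

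\begin{theorem}\label{thm:main}
Assume (B1) and $\inf_\U J>-\infty$. There are constants $c,C>0$, depending only on $K$ and $T$, such that for every $\eps\in(0,1]$, Algorithm~1 with $\eta=c\eps$ has the following properties.
\begin{enumerate}
\item[(i)] Almost surely it stops and returns an $\eps$-extremal $\phi$ with $J(\phi)\le J(\theta^0)+\eps$.
\item[(ii)] Almost surely it performs the maximization step at most $C(\Delta+\eps)\eps^{-3}$ times.
\item[(iii)] The expected number of sweeps is at most $C(\Delta+\eps)\eps^{-3}$. Each sweep uses at most $C\eps^{-2}$ values and gradients of each $h_t$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Updates of $Y$.} We claim that step 3 lowers $G$ by at least $\frac12\int_Eg\,d\nu$. By Lemma~\ref{lem:error}(ii), the change in $G$ is $-\int_Eg\,d\nu+\mathcal E$. If $E=\{T\}$, then $X'=X$ and $\mathcal E=0$. Otherwise put $I=\int_E|Y'-Y|\,dt$. Then $|X'-X|\le KI$, so by the Cauchy--Schwarz inequality and \eqref{eq:local},
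\[
\mathcal E\le\rho\Big(\frac{SK^2}2+K\Big)I^2\le\frac32\rho SK^2\ell\int_E|Y'-Y|^2dt=\frac\rho8\int_E|Y'-Y|^2dt\le\frac12\int_Eg\,dt .
\]

\emph{Updates of $\theta$.} Suppose that step 4 is reached, so that $\|q-R\|^2\le a$. Let $E\subset\{w>0\}$ satisfy $W:=\int_Ew\,dt\le a$, and let $\theta'$ equal $\phi$ on $E$ and $\theta$ elsewhere. We claim that
\begin{equation}
G(Y,\theta')\le G(Y,\theta)-\eta W+\eta a/4 .
\label{eq:needle}
\end{equation}
By the definition of $w$ and by \eqref{eq:inexact},
\begin{equation}
|f(t,X_t,\phi_t)-f(t,X_t,\theta_t)|\le Kw_t,\qquad H(t,X_t,P_t,\phi_t)-H(t,X_t,P_t,\theta_t)\ge\eta w_t .
\label{eq:gain}
\end{equation}
In particular $L(\phi_t)\le L(\theta_t)+\Lambda w_t$, and $\theta'\in\U$. Since $w\ge1$ on $E$, the measure of $E$ is at most $a$. Therefore
\[
\int_E|Y-X|\,dt\le\frac1\rho\int_E\big(|q|+|q-R|\big)dt\le\frac{\Lambda a+a}{\rho}\le\frac{2\Lambda a}\rho .
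\]
Replacing $X_t$ by $Y_t$ in \eqref{eq:gain} and integrating, we obtain
\[
\int_E\big[H(t,Y_t,P_t,\phi_t)-H(t,Y_t,P_t,\theta_t)\big]dt\ge\eta W-\frac{4\Lambda^2a}\rho=\eta W-\frac{\eta a}8
\]
and $|X'-X|\le KW+4K\Lambda a/\rho\le2Ka$. As $Y$ is unchanged, $\mathcal E\le2\rho SK^2a^2=\eta a/8$. Lemma~\ref{lem:error}(ii) now gives \eqref{eq:needle}. Hence every update in step 5 lowers $G$ by at least $\eta a/4$.

\emph{Counting the steps.} No update increases $G$. It starts at $J(\theta^0)$ and stays above $\inf J-\eta$, because $\kappa^2/(2\rho)\le\eta$. So there are at most $1+4(\Delta+\eta)/(\eta a)$ maximization steps, which proves (ii).

Call a sweep \emph{good} if the variables $Z_t$ of Lemma~\ref{lem:local} satisfy $\int Z\,d\nu\le a/2$. Given the past, $\E\int Z\,d\nu\le64\Lambda^2S/m\le a/4$, so each sweep is good with conditional probability at least $1/2$. If a good sweep ends in step 3, then \eqref{eq:local} gives $\int g\,d\nu\ge a/(20\rho)$, and $G$ drops by at least $a/(40\rho n_0)$. Thus every good sweep either returns or lowers $G$ by at least $\eta^3/C$. There are consequently at most $C(\Delta+\eta)\eta^{-3}$ good sweeps. The expected number of good sweeps is at least half the expected number of sweeps. This proves (iii), and also that the algorithm stops almost surely.

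\emph{The output.} Consider the last sweep and let $E=\{w>0\}$, a set of measure at most $a$. Lemma~\ref{lem:error}(i) and \eqref{eq:needle} give
\[
J(\phi)\le G(Y,\phi)+\eta\le J(\theta^0)+2\eta .
\]
Put $X^*=X^\phi$. By \eqref{eq:gain} and Gronwall's inequality,
\begin{equation}
|X^*_t-X_t|\le Ke^{KT}\Big(a+\int_0^T|Y-X|\,ds\Big)\le Ke^{KT}\Big(a+\frac{2\kappa\sqrt S}\rho\Big)\le C\eta .
\label{eq:Xclose}
\end{equation}
Let $A^*_t=A_t$ off $E$. On $E$ let $A^*_t=\nabla_xf(t,X_t+\xi/\rho,\phi_t)$, with $\xi$ uniform in the unit ball. By the theorems of Rademacher and Fubini, this almost surely exists for almost every $t$. Let $P^*$ solve $-\dot P^*=A^{*\top}P^*$ with $P^*_T=q_T$. By \eqref{eq:shift} and \eqref{eq:Xclose}, the triple $(\phi,P^*,A^*)$ satisfies \eqref{eq:adjoint} with radius $C\eta$. Since $q_s=A_s^\top P_s$ for $s<T$,
\[
P^*_t-P_t=\int_{[t,T]}(q-R)\,d\nu+\int_t^T(A^*_s-A_s)^\top P_s\,ds+\int_t^TA^{*\top}_s(P^*_s-P_s)\,ds .
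\]
Hence $|P^*_t-P_t|\le e^{KT}(\sqrt{Sa}+2\Lambda a)\le C\eta$.

It remains to check \eqref{eq:max}. Fix a time $t$ at which \eqref{eq:inexact} holds, and let $\vartheta\ne\phi_t$. By \eqref{eq:inexact} and the triangle inequality for $D_t$,
\[
H(t,X_t,P_t,\vartheta)-H(t,X_t,P_t,\phi_t)\le\eta+\eta D_t(X_t;\vartheta,\phi_t).
\]
Write $v(y)=f(t,y,\vartheta)-f(t,y,\phi_t)$ and $D^*=D_t(X^*_t;\vartheta,\phi_t)\ge1$. Passing from $(X_t,P_t)$ to $(X^*_t,P^*_t)$ changes the left side by
\[
(P^*_t-P_t)\cdot v(X^*_t)+P_t\cdot\big(v(X^*_t)-v(X_t)\big)\le KD^*|P^*_t-P_t|+2\Lambda|X^*_t-X_t| .
\]
Also $D_t(X_t;\vartheta,\phi_t)\le D^*+2|X^*_t-X_t|$. Altogether,
\[
H(t,X^*_t,P^*_t,\vartheta)-H(t,X^*_t,P^*_t,\phi_t)\le C\eta D^* .
\]
Taking $c$ small enough proves (i).
\end{proof}

\subsection{Remarks on Smooth Data and Unbounded Weights}

For smooth data the auxiliary trajectory can be dropped. We then recover the usual rate of needle variation methods, with a conclusion that is uniform in time.

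\begin{proposition}\label{prop:smooth}
Suppose in addition that $\nabla\Phi$ and $\nabla_xf(t,\cdot,\vartheta)$ exist and are $K$-Lipschitz. Iterate steps 4 and 5 with $X=X^\theta$, $P=P^\theta$, and with $\eta$ and $a$ suitable constant multiples of $\eps$. After at most $C(\Delta+\eps)\eps^{-2}$ iterations, this returns a control $\phi$ that satisfies \eqref{eq:max} with its classical co-state $P^\phi$.
\end{proposition}

\begin{proof}
Let $\theta'$, $E$ and $W$ be as in \eqref{eq:needle}, and let $\zeta=X^{\theta'}-X$. Then $|P|\le C$ and $|\zeta|\le CW$, so $\Phi(X^{\theta'}_T)-\Phi(X_T)\le-P_T\cdot\zeta_T+CW^2$. Moreover,
\[
P_T\cdot\zeta_T=\int_0^TP_t\cdot\big[f(t,X_t+\zeta_t,\theta'_t)-f(t,X_t,\theta_t)-\nabla_xf(t,X_t,\theta_t)\zeta_t\big]dt .
\]
The integrand differs from $P_t\cdot[f(t,X_t,\theta'_t)-f(t,X_t,\theta_t)]$ by at most $CW^2$ off $E$ and by at most $CW$ on $E$. Since $E$ has measure at most $W$, we get $J(\theta')-J(\theta)\le-\eta W+C_1W^2$ with $C_1=C_1(K,T)$. For $a=\eta/(2C_1)$, each update lowers $J$ by at least $\eta a/4$. In the last iteration Gronwall's inequality gives $|X^\phi-X|+|P^\phi-P|\le Ca$, and \eqref{eq:max} follows as in Theorem~\ref{thm:main}.
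\end{proof}

Assumption (B1) excludes the squared loss, and also layers $\sigma(Wy+b)$ with unbounded weights, where $\sigma$ is ReLU or $\tanh$. With weight decay, both are covered by truncation.

\begin{proposition}
Let $\Phi$ be bounded below and Lipschitz on bounded sets, let $L(\vartheta)=\lambda|\vartheta|^2$ with $\lambda>0$, and let $\theta^0$ be bounded. Suppose that $|f(t,0,\vartheta)|$ and the Lipschitz constant of $f(t,\cdot,\vartheta)$ are at most $K_0(1+|\vartheta|)$. Restrict $\Theta$ to $|\vartheta|\le M$, and compose $\Phi$ with the projection onto the ball of radius $M$. For suitable $M$ and $K$ independent of $\eps$, the output of Theorem~\ref{thm:main} for this truncated problem satisfies \eqref{eq:adjoint} and \eqref{eq:max} for the original problem, with $D_t$ replaced by $1$.
\end{proposition}

\begin{proof}
The truncated problem satisfies (B1), and for large $M$ it has the same value $J(\theta^0)$. The output then has $\lambda\int|\phi_t|^2dt\le J(\theta^0)+1-\inf\Phi$. Gronwall's inequality gives $|X^\phi|\le M_0$ with $M_0$ independent of $M$ and $K$. For $M\ge M_0+2$ the truncation does not affect \eqref{eq:adjoint}, and Gronwall's inequality bounds the co-state $P$ independently of $M$ and $K$. Fix $\vartheta^0\in\Theta$. Since $L$ is quadratic, we can take $M\ge|\vartheta^0|$ so large that $H(t,X^\phi_t,P_t,\vartheta)\le H(t,X^\phi_t,P_t,\vartheta^0)$ whenever $|\vartheta|>M$. Finally, take $K$ so large that $D_t(y;\cdot,\cdot)\le1$ on the truncated parameter set for $|y|\le M_0$.
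\end{proof}

\section{Discrete-Time Formulation}
\label{sec:discrete}

Let $\delta=T/N$ and consider the residual network
\[
x_{n+1}=x_n+\delta f_n(x_n,\vartheta_n),\quad x_0=x,\qquad J=\Phi(x_N)+\delta\sum_{n<N}L(\vartheta_n).
\]
Put $H_n(y,p,\vartheta)=p\cdot f_n(y,\vartheta)-L(\vartheta)$. We call $(\vartheta_n)$ a \emph{discrete $\eps$-extremal} if there are $p_n$ and $A_n$ such that, for every $n<N$,
\begin{gather*}
p_n=p_{n+1}+\delta A_n^\top p_{n+1},\qquad A_n\in\partial_\eps f_n(\cdot,\vartheta_n)(x_n),\qquad -p_N\in\partial_\eps\Phi(x_N),\\
H_n(x_n,p_{n+1},\vartheta)\le H_n(x_n,p_{n+1},\vartheta_n)+\eps\quad\text{for all }\vartheta\in\Theta .
\end{gather*}
The exact PMP can fail in discrete time. The next theorem determines the depth at which its approximate form can be satisfied in every dimension.

\begin{theorem}\label{thm:discrete}
Let $\Phi$ and the $f_n$ satisfy (B1)--(B2), and let the discrete loss be bounded below. If $N\ge C\eps^{-2}$, then Theorem~\ref{thm:main} holds for the residual network and discrete $\eps$-extremals, with constants independent of $N$. Conversely, if $N<(6\eps)^{-2}$, there is such a network with $T=1$ and $K=2$ that has no discrete $\eps$-extremal.
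\end{theorem}

\begin{proof}
Let $\nu$ give mass $\delta$ to each $n<N$ and mass $1$ to $N$. Replace \eqref{eq:XRP} by
\[
x_n=x+\delta\sum_{l<n}f_l(y_l,\vartheta_l),\qquad r_n=\rho(y_n-x_n),\qquad p_n=r_N+\delta\sum_{n\le l<N}r_l,
\]
and use $p_{n+1}$ in place of $P_t$ in layer $n$. Exchanging the order of summation gives
\[
\langle r,x'-x\rangle=\delta\sum_{n<N}p_{n+1}\cdot\big[f_n(y'_n,\vartheta'_n)-f_n(y_n,\vartheta_n)\big],
\]
which is \eqref{eq:parts}. The Gronwall estimates hold with the same constants because $(1+K\delta)^N\le e^{KT}$.

The only other use of continuous time was the choice of the blocks and of the set $E$ in step 5. For $N\ge C\eps^{-2}$ we have $\delta\le\min\{a,\ell\}$. Group the layers into blocks of $\lfloor\ell/\delta\rfloor$ layers, the last one possibly shorter. There are at most $2T/\ell+1$ of these. In step 5, $w_n\in\{0,1\}$ by (B2), so any $\lfloor a/\delta\rfloor$ layers with $w_n=1$ form an admissible set $E$. With these choices the proofs of Lemma~\ref{lem:error} and Theorem~\ref{thm:main} apply, with sums in place of integrals.

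For the converse, take $d=4N$, $x=0$, $f_n=\vartheta$, $L=0$ and $\Phi=|\cdot|$, and let $\Theta$ be the standard basis of $\R^d$. Then $x_N$ is a probability vector with at most $N$ nonzero entries, so $|x_N|\ge N^{-1/2}$. The co-state of a discrete $\eps$-extremal is a constant $p$ with $|p|\le1$ and $-p\cdot x_N\ge|x_N|-2\eps$. The mean of the basis vectors has norm $\frac12N^{-1/2}$. Averaging the maximum condition over $n$ and $\vartheta$ therefore gives $\frac12N^{-1/2}-2\eps\le\eps$.
\end{proof}

\section{Comparison with Back-propagation}
\label{sec:lower}

Call a method \emph{loss-based} if it queries controls one after another and then outputs a control, and if the answer to a query $\theta$ is the same for any two losses $J$ that agree on an $L^1$-neighbourhood of $\theta$. The method may use any measurable, randomized rule. Values of $J$, gradients, higher derivatives and Clarke subdifferentials are all answers of this kind.

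\begin{theorem}\label{thm:lower}
There is an absolute constant $\eps_0>0$ with the following property. For each $d\ge2$ there is a random problem with $T=K=5$, $x=0$, $L=0$, $\Phi(y)=y_1$ and $\Theta$ the closed unit ball of $\R^d$, which satisfies (B1)--(B2) and has $\sup J-\inf J$ bounded by an absolute constant, on which every loss-based method with $n$ queries outputs an $\eps_0$-extremal with probability at most $(n+1)e^{-d/32}$.
\end{theorem}

By Theorem~\ref{thm:main}, Algorithm~1 solves these problems in an expected number of sweeps that is bounded independently of $d$.

\begin{proof}
\emph{The problem.} Let $\omega$ be uniform on the unit sphere and let $\xi_2,\xi_3,\dots$ be uniform on $[0,1]$, all independent. With $e_1$ the first basis vector, define
\[
\gamma(r)=e_1\sum_{k\ge2}\xi_k8^{-k}(1-2^kr)_+^2,\qquad
\beta(s)=-\log\big(\sinh1+\max\{s,-\tfrac12\}\cosh1\big)
\]
for $r\ge0$ and $|s|\le1$. The curve $\gamma$ is $C^1$ and $\frac16$-Lipschitz, and it vanishes for $r\ge\frac14$. The function $\beta$ is $4$-Lipschitz and $|\beta|\le1$. For $t\in[1,2]$, the contraction principle gives a unique solution $y=y_t(z)$ of
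\[
y+(2-t)\gamma(|y|)=z .
\]
It is $\frac65$-Lipschitz in $z$, and $y_t(z)=z$ for $|z|\ge\frac14$. Let $\Omega$ be a skew-symmetric matrix of norm at most $\pi$ with $e^\Omega\omega=e_1$. Set
\[
f(t,z,\vartheta)=\begin{cases}
\vartheta,&0\le t<1,\\
-\gamma(|y_t(z)|),&1\le t<2,\\
\beta(\omega\cdot z/|z|)\,z,&2\le t<3,\\
|z|\,\omega,&3\le t<4,\\
\Omega z,&4\le t\le5,
\end{cases}
\]
where the third line is $0$ at $z=0$. Assumptions (B1)--(B2) hold with $K=5$. The loss is an $e^{20}$-Lipschitz function of $u=X_1=\int_0^1\theta_t\,dt$, and $|u|\le1$.

On $[1,2]$ the quantity $y_t(X_t)$ is constant, so $X_2=y:=y_1(u)$. Suppose that $y\ne0$ and put $s=\omega\cdot y/|y|$. The direction of $X_t$ is constant on $[2,3]$, so $X_3=e^{\beta(s)}y$. On $[3,4]$, each of $\omega\cdot X_t$ and $|X_t|$ is the derivative of the other. Hence
\begin{equation}
J(\theta)=\omega\cdot X_4=e^{\beta(s)}(s\cosh1+\sinh1)\,|y|,\quad\text{which equals }|y|\text{ if }s\ge-\tfrac12 .
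\label{eq:hidden}
\end{equation}

\emph{Location of the extremals.} We claim that, for a small absolute constant $\eps_0$, every $\eps_0$-extremal has
\begin{equation}
|u|\ge\tfrac12,\qquad y=u,\qquad\omega\cdot u\le-\tfrac14|u| .
\label{eq:cone}
\end{equation}
On $[0,1]$ the co-state is a constant $p$. Since $|P_5|=1$ and the matrices $A_t$ have norm at most $5$, we have $|p|\ge e^{-20}$. Condition \eqref{eq:max} gives $p\cdot\theta_t\ge|p|-\eps_0$ on $[0,1)$, and so $p\cdot u\ge|p|/2>0$. Thus $|u|\ge\frac12$ and $y=u$.

Suppose that $\omega\cdot u>-|u|/4$. On $[1,2)$ the field vanishes within distance $\frac14$ of the trajectory. On $[2,4)$ we have $|X_t|\ge e^{-2}/2$, and on $[2,3)$ we also have $\omega\cdot X_t>-|X_t|/4$. So for $t\ge1$, the Jacobian $\nabla_xf$ is Lipschitz on a ball around $X_t$, and both the radius and the Lipschitz constant are absolute. It follows that $A_t$ is within $C\eps_0$ of the Jacobian at $X_t$, and that $p$ is within $C\eps_0$ of the classical co-state at time $1$. By \eqref{eq:hidden} the loss equals $|u|$ near $u$, so this co-state is $-u/|u|$. Then $p\cdot u\le-\frac12+C\eps_0<0$, a contradiction. This proves \eqref{eq:cone}.

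\emph{The queries.} By conditioning on its random choices, we may assume that the method is deterministic. Run it on the loss $J_0(\theta)=|y_1(u)|$, which does not involve $\omega$. We first show that almost surely no query has $y=0$, that is, $u=\gamma(0)$.

Let $J_0^k$ be obtained from $J_0$ by setting $\xi_j=0$ for $j>k$. The terms removed from $\gamma$ vanish for $r>2^{-k-1}$. So near any control with $y\ne0$ we have $J_0^k=J_0$ for all large $k$. If the run on $J_0$ has a first query with $u=\gamma(0)$, then for large $k$ the run on $J_0^k$ makes the same query. But the queries of that run are functions of $\xi_2,\dots,\xi_k$, and given these variables the law of $\gamma(0)=e_1\sum_j\xi_j8^{-j}$ has no atoms. The event has probability zero for each $k$, and hence so does the union over $k$.

For a fixed unit vector $v$, the event $\omega\cdot v\le-\frac14$ has probability at most $e^{-d/32}$ \citep[Lemma~2.2]{Ball}. The run on $J_0$ is independent of $\omega$. Outside an event of probability $(n+1)e^{-d/32}$, all its queries therefore have $y\ne0$ and $s>-\frac14$, and its output violates \eqref{eq:cone}. By \eqref{eq:hidden}, $J=J_0$ near each of these queries. The run on $J$ then coincides with the run on $J_0$, and its output is not an $\eps_0$-extremal.
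\end{proof}

The bound also applies to the basic MSA, to E-MSA and to their needle variants. Outside the exceptional event, $f$ is $C^1$ in the state along every queried trajectory, so conventions at kinks play no role. For $t<1$ the Hamiltonian is $-\nabla_uJ\cdot\vartheta$ and does not depend on the state, and for $t\ge1$ the control has no effect. On these problems such methods therefore use only $J$ and its gradient. Algorithm~1 escapes the bound because it probes each layer at inputs that the preceding layers did not produce.

The example also separates the PMP from stationarity of the loss. At points with $y=\pm rv$, where $v\perp\omega$ is a unit vector and $r>0$, the gradient of the loss in $u$ is a positive multiple of $\pm v$. So $u=\gamma(0)$ is a Clarke stationary point of the loss, although it violates \eqref{eq:cone}.

\section{Discussion and Related Work}
\label{sec:discussion}

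The analysis of \citet{LCTE} has been carried over to discrete time \citep{LiHao,LiuFrank} and to stochastic control \citep{KSS}. Rates under further structural assumptions are given by \citet{KSS} and \citet{FengLu}. Methods whose residual in the unpenalized PMP tends to zero go back to the needle variation algorithms of \citet{MP75} and \citet{CL}. Our step 5 and the descent estimate in Proposition~\ref{prop:smooth} follow these. Recent results of this kind are due to \citet{JiXu} for controlled diffusions with nonconvex control sets, to \citet{JiLiu} for soft updates on convex control sets, and to \citet{Wachsmuth} for nonsmooth control costs. All these analyses differentiate the dynamics and the loss in the state. Lipschitz data can be mollified, as in \citet{Warga75} and \citet{MP84}. At radius $\eps$, however, the resulting gradients have a Lipschitz constant of order $\sqrt d/\eps$ in the worst case, and the dimension then enters the number of steps. We know of no earlier dimension-free bound for the nonsmooth PMP.

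For a single Lipschitz function, \citet{Zhang} found Goldstein stationary points at a dimension-free cost. \citet{Davis} and \citet{Tian} did so with ordinary gradients at random points, and Lemma~\ref{lem:local} adapts the inner loop of these methods to a proximal problem. The optimal complexity is determined by \citet{Kornowski}. Constraints are treated by \citet{GJ} and \citet{BK}, and a chain-rule notion of stationarity for structured compositions by \citet{Yao}. Applied to $J$, Goldstein-type methods certify an \emph{average} of back-propagated gradients. The solutions of \eqref{eq:adjoint} do not form a convex set in general, so such an average need not come from any co-state. Theorem~\ref{thm:lower} shows that the difference can have an exponential cost. Its proof borrows two devices from the lower bound of \citet{KS} for near-stationarity: a hidden direction of descent, and a point that cannot be queried exactly. Here they are realized by an invertible Lipschitz flow, which is what keeps every co-state away from zero.

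Several other ingredients have precedents. Penalized decoupling of the state is a tool for proving nonsmooth necessary conditions \citep{Clarke93,Vinter}. Auxiliary layer inputs are used for training by \citet{CPW} and \citet{Taylor}. In convex optimization, \citet{Thek} use a Moreau envelope to separate subgradient calls from linear optimization calls. The metric penalty in step 4 is modelled on the approximate maximum principle of \citet{Ekeland}. The example in Theorem~\ref{thm:discrete} is the standard sparsity example on the simplex \citep{Lan}.

\section{Conclusion and Outlook}
\label{sec:conclusion}

Lipschitz continuity in the state is enough for a method of successive approximations to solve the full maximum principle to any accuracy, at a rate independent of the dimension. Local information about the training loss is not enough for this.

Several questions remain. We have not shown that the counts in Theorem~\ref{thm:main} are optimal, in particular the total of $O(\eps^{-5})$ gradients per layer. As in \citet{LCTE}, the constants grow exponentially with $KT$, the analysis is for full batches, and the Hamiltonian maximization is treated as a subroutine. The algorithm decreases $G$ at every update, but need not decrease $J$. Finally, we have not tested the method numerically, and the parameters \eqref{eq:parameters} were chosen for the proof.

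\appendix

\section{Limits of Approximate Extremals}
\label{app:limit}

\begin{proposition}
Assume (B1), and let $\Theta$ be compact and $f,L$ continuous. Let $\theta^k$ be $\eps_k$-extremals with co-states $P^k$, where $\eps_k\to0$. Along a subsequence, $(X^{\theta^k},P^k)$ converges uniformly to a pair $(X,P)$, and there is a measurable family of probability measures $\pi_t$ on $\Theta\times\R^{d\times d}$ with
\[
\dot X_t=\int f(t,X_t,\vartheta)\,d\pi_t,\qquad-\dot P_t=\int A^\top P_t\,d\pi_t,\qquad-P_T\in\partial\Phi(X_T).
\]
For almost every $t$ and every $(\vartheta,A)$ in the support of $\pi_t$, the parameter $\vartheta$ maximizes $H(t,X_t,P_t,\cdot)$ over $\Theta$, and
\[
A\in\bigcap_{r>0}\overline{\bigcup_{|\vartheta'-\vartheta|\le r}\partial_rf(t,\cdot,\vartheta')(X_t)} .
\]
\end{proposition}

The last set is Clarke's Jacobian $\partial f(t,\cdot,\vartheta)(X_t)$ if $\Theta$ is finite or if $\nabla_xf$ is jointly continuous.

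\begin{proof}
The states and co-states are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly. The pairs $z^k=(\theta^k,A^k)$ take values in a compact set. By the compactness of relaxed controls \citep{Warga72}, there are $\pi_t$ and a further subsequence such that
\[
\int_0^T\zeta(t,z^k_t)\,dt\to\int_0^T\!\!\int\zeta(t,z)\,d\pi_t(z)\,dt
\]
for every bounded $\zeta$ that is measurable in $t$ and continuous in $z$. This gives the two differential equations, and \eqref{eq:shift} gives the terminal condition. For each $j$, take $\zeta(t,z)=\inf_{k\ge j}|z-z^k_t|$. This shows that, for almost every $t$, each point of the support of $\pi_t$ is a limit point of $(z^k_t)_k$. The metrics $D_t$ are bounded along the trajectories, so the remaining claims follow by passing to the limit in \eqref{eq:adjoint} and \eqref{eq:max}.
\end{proof}

\section{Proof of Lemma~\ref{lem:local}}
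\label{app:local}

Rescale by setting $k(u)=\rho\,h(z+u/\rho)$ and $\psi(u)=k(u)-|u|^2/2$. Then $k$ is $\Lambda$-Lipschitz and $\nabla k(u)=\nabla F(z+u/\rho)^\top p$ wherever $F$ is differentiable. Put $r=\rho(y-z)$. If $y'=z+u'/\rho$, then $\rho g=\psi(u')-\psi(r)$.

Let $\bar u$ be the projection of $r$ onto the ball of radius $\Lambda$. If $|r|>\Lambda$, then
\begin{equation}
\psi(\bar u)-\psi(r)\ge-\Lambda(|r|-\Lambda)+\tfrac12(|r|^2-\Lambda^2)=\tfrac12|r-\bar u|^2 .
\label{eq:projection}
\end{equation}
If $|r|\le\Lambda$, the inequality between the outer terms is trivial.

\emph{The procedure.} Let $\tau=\Lambda/m$. Let $s_j$ be uniform on $[0,1]$ and $\xi_j$ uniform in the unit ball, all independent. Start with $q_1=\nabla k(\tau\xi_0)$, and write $v_j=q_j-\bar u$. At stage $j=1,\dots,m-1$, test whether
\begin{equation}
\psi(\bar u+v_j/2)-\psi(\bar u)\ge|v_j|^2/8 .
\label{eq:test}
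\end{equation}
If so, return $u'=\bar u+v_j/2$ and $q=q_j$, and put $Z=0$. If not, set
\[
b_j=\nabla k(\bar u+s_jv_j/2+\tau\xi_j),\qquad q_{j+1}=(1-\alpha_j)q_j+\alpha_jb_j,\qquad\alpha_j=\frac2{j+1}.
\]
If stage $m$ is reached, return $u'=\bar u$ and $q=q_m$, and put $Z=2|v_m|^2$.

By Rademacher's theorem, $F$ is almost surely differentiable at all the sampled points. We have $|q_j|\le\Lambda$ and $|u'|\le\Lambda$, and every argument of $\nabla k$ has norm at most $\Lambda+\tau\le2\Lambda$. Hence $q=A^\top p$, where $A\in\partial_{2\Lambda/\rho}F(z)$ is the corresponding convex combination of Jacobians.

\emph{The inequalities \eqref{eq:local}.} If the procedure returns at a stage $j<m$, then \eqref{eq:projection} and \eqref{eq:test} give $\rho g\ge\frac12|r-\bar u|^2+\frac18|v_j|^2$. By the Cauchy--Schwarz inequality,
\[
|u'-r|^2\le2|r-\bar u|^2+\tfrac12|v_j|^2\le4\rho g,\qquad|q-r|^2\le\big(|r-\bar u|+|v_j|\big)^2\le10\rho g .
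\]
If it returns at stage $m$, then $|u'-r|^2\le2\rho g$ and $|q-r|^2\le4\rho g+Z$. Since $|u'-r|=\rho|y'-y|$, both cases give \eqref{eq:local}.

\emph{The expectation of $Z$.} The function $k_\tau(u)=\E\,k(u+\tau\xi_0)$ is $C^1$, has gradient $\E\,\nabla k(u+\tau\xi_0)$, and satisfies $|k_\tau-k|\le\Lambda\tau$. Suppose that stage $j$ is reached and \eqref{eq:test} fails, and let $\E_j$ denote expectation over $(s_j,\xi_j)$. Then
\[
\tfrac12\E_j[b_j]\cdot v_j=k_\tau(\bar u+v_j/2)-k_\tau(\bar u)\le\tfrac12\bar u\cdot v_j+\tfrac14|v_j|^2+2\Lambda\tau .
\]
Therefore $\E_j[b_j-q_j]\cdot v_j\le-\frac12|v_j|^2+4\Lambda\tau$. Now $v_{j+1}=v_j+\alpha_j(b_j-q_j)$, with $|b_j-q_j|\le2\Lambda$ and $\tau\le\alpha_j\Lambda/2$. It follows that
\[
\E_j|v_{j+1}|^2\le(1-\alpha_j)|v_j|^2+8\alpha_j\Lambda\tau+4\alpha_j^2\Lambda^2\le(1-\alpha_j)|v_j|^2+8\alpha_j^2\Lambda^2 .
\]
Let $V_j$ be the expectation of $|v_j|^2$ times the indicator that stage $j$ is reached. Then $V_{j+1}\le(1-\alpha_j)V_j+8\alpha_j^2\Lambda^2$, and so
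\[
j(j+1)V_{j+1}\le(j-1)jV_j+32\Lambda^2 .
\]
Summing over $j<m$ gives $V_m\le32\Lambda^2/m$. Hence $\E Z=2V_m\le64\Lambda^2/m$. \qed

\begin{thebibliography}{99}
\small
\bibitem[Ball(1997)]{Ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.
\bibitem[Buzaglo and Kornowski(2026)]{BK} G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
\bibitem[Carreira-Perpi\~n\'an and Wang(2014)]{CPW} M. Carreira-Perpi\~n\'an and W. Wang. Distributed optimization of deeply nested systems. \emph{AISTATS}, 2014.
\bibitem[Castaing and Valadier(1977)]{CV} C. Castaing and M. Valadier. \emph{Convex Analysis and Measurable Multifunctions}. Springer, 1977.
\bibitem[Chernousko and Lyubushin(1982)]{CL} F. L. Chernousko and A. A. Lyubushin. Method of successive approximations for solution of optimal control problems. \emph{Optimal Control Appl. Methods}, 3, 1982.
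\bibitem[Clarke(1976)]{Clarke76} F. H. Clarke. The maximum principle under minimal hypotheses. \emph{SIAM J. Control Optim.}, 14, 1976.
\bibitem[Clarke(1993)]{Clarke93} F. H. Clarke. A decoupling principle in the calculus of variations. \emph{J. Math. Anal. Appl.}, 172, 1993.
\bibitem[Davis et~al.(2022)]{Davis} D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. \emph{NeurIPS}, 2022.
\bibitem[Ekeland(1974)]{Ekeland} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47, 1974.
\bibitem[Feng and Lu(2026)]{FengLu} Y. Feng and J. Lu. Mirror descent for deterministic optimal control. arXiv:2605.02653, 2026.
\bibitem[Grimmer and Jia(2023)]{GJ} B. Grimmer and Z. Jia. Goldstein stationarity in Lipschitz constrained optimization. arXiv:2310.03690, 2023.
\bibitem[Ji and Liu(2026)]{JiLiu} S. Ji and X. Liu. Soft-update MSA for nonconvex stochastic optimal control: theory and algorithms. arXiv:2610.30585, 2026.
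\bibitem[Ji and Xu(2022)]{JiXu} S. Ji and R. Xu. Global convergence of successive approximations for non-convex stochastic optimal control problems. arXiv:2207.01876, 2022.
\bibitem[Kerimkulov et~al.(2021)]{KSS} B. Kerimkulov, D. \v{S}i\v{s}ka and \L. Szpruch. A modified MSA for stochastic control problems. \emph{Appl. Math. Optim.}, 84, 2021.
\bibitem[Kornowski(2026)]{Kornowski} G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
\bibitem[Kornowski and Shamir(2022)]{KS} G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem[Lan(2013)]{Lan} G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem[Li et~al.(2018)]{LCTE} Q. Li, L. Chen, C. Tai and W. E. Maximum principle based algorithms for deep learning. \emph{J. Mach. Learn. Res.}, 18, 2018. arXiv:1710.09513.
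\bibitem[Li and Hao(2018)]{LiHao} Q. Li and S. Hao. An optimal control approach to deep learning and applications to discrete-weight neural networks. \emph{ICML}, 2018.
\bibitem[Liu and Frank(2019)]{LiuFrank} X. Liu and J. Frank. Symplectic Runge--Kutta discretization of a regularized forward-backward sweep iteration for optimal control problems. arXiv:1912.07028, 2019.
\bibitem[Mayne and Polak(1975)]{MP75} D. Q. Mayne and E. Polak. First-order strong variation algorithms for optimal control. \emph{J. Optim. Theory Appl.}, 16, 1975.
\bibitem[Mayne and Polak(1984)]{MP84} D. Q. Mayne and E. Polak. Nondifferential optimization via adaptive smoothing. \emph{J. Optim. Theory Appl.}, 43, 1984.
\bibitem[Taylor et~al.(2016)]{Taylor} G. Taylor, R. Burmeister, Z. Xu, B. Singh, A. Patel and T. Goldstein. Training neural networks without gradients: a scalable ADMM approach. \emph{ICML}, 2016.
\bibitem[Thekumparampil et~al.(2020)]{Thek} K. K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method. \emph{NeurIPS}, 2020.
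\bibitem[Tian et~al.(2022)]{Tian} L. Tian, K. Zhou and A. M.-C. So. On the finite-time complexity and practical computation of approximate stationarity concepts of Lipschitz functions. \emph{ICML}, 2022.
\bibitem[Goldstein(1977)]{Goldstein} A. A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Programming}, 13, 1977.
\bibitem[Vinter(2000)]{Vinter} R. Vinter. \emph{Optimal Control}. Birkh\"auser, 2000.
\bibitem[Wachsmuth(2024)]{Wachsmuth} D. Wachsmuth. A numerical solution approach for non-smooth optimal control problems based on the Pontryagin maximum principle. arXiv:2406.19010, 2024.
\bibitem[Warga(1972)]{Warga72} J. Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.
\bibitem[Warga(1975)]{Warga75} J. Warga. Necessary conditions without differentiability assumptions in optimal control. \emph{J. Differential Equations}, 18, 1975.
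\bibitem[Yao et~al.(2024)]{Yao} Y. Yao, Q. Lin and T. Yang. A note on complexity for two classes of structured non-smooth non-convex compositional optimization. arXiv:2411.14342, 2024.
\bibitem[Zhang et~al.(2020)]{Zhang} J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.
\end{thebibliography}

\end{document}
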